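\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\bu}{\mathbf u}
\newcommand{\tin}{t_{\mathrm{in}}}
\newcommand{\yin}{y_{\mathrm{in}}}
\newcommand{\mfr}{m_{\mathrm{fr}}}
\newcommand{\sP}{\mathscr P}
\newcommand{\sT}{\mathscr T}
\newcommand{\sH}{\mathscr H}
\newcommand{\sS}{\mathscr S}
\newcommand{\sC}{\mathscr C}
\newcommand{\sO}{\mathscr O}
\newcommand{\sK}{\mathscr K}
\newcommand{\sG}{\mathscr G}
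\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Stabilization with a minimal number of static actuators]{Stabilization of generic parabolic time-varying PDEs with a minimal number of static actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many static actuators are needed to stabilize a generic linear parabolic equation whose reaction and convection coefficients depend affinely on $Q$ bounded measurable signals. As in receding horizon control (RHC), the controls may use future values of the signals. For any bounded family of signals and an open dense set of smooth spatial profiles, the minimal number is given by a Fattorini test for the frozen systems at which the signals can rest. It is at most $Q+1$, however unstable the equation and however small the control region. For periodic signals, and for switching among finitely many values with a dwell time, it is one. Linear growth in $Q$ is unavoidable, and the bound $Q+1$ is attained for $Q=1,3,7$. Without separability, one prescribed interior rectangle suffices for an open dense set of reaction coefficients in $L^\infty$. With these actuators, RHC with a sufficiently long horizon is exponentially stabilizing and suboptimal. The results are qualitative and give no estimate of the control cost.
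\end{abstract}

\maketitle

\section{Introduction}

Receding Horizon Control (RHC) produces a feedback by solving finite-horizon optimal control problems one after another and applying only the first part of each solution. When no terminal conditions are imposed, its stability rests on a property of the plant: the optimal cost must be bounded by a multiple of the squared norm of the initial state, uniformly in the initial time and the horizon.

Azmi, Kartmann and Volkwein \cite{AKV} showed that, for linear time-varying parabolic equations, this bound yields exponential stability and suboptimality of RHC. They obtained the same for a certified scheme based on a reduced-order model (ROM) in place of the full-order model (FOM). For reaction--convection--diffusion equations they verify the bound if the number $m$ of actuators is sufficiently large \cite[Lemma~5.1]{AKV}. This leaves the question of how many actuators are actually needed.

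For autonomous equations the answer is classical. It is the largest geometric multiplicity of an unstable eigenvalue, and it is typically one, whatever the number of unstable modes. For time-varying equations, the spectra of the frozen operators do not even determine the stability of the free dynamics \cite{Wu}. The available sufficient numbers of actuators grow with the size of the coefficients.

In this paper, we answer the question for generic \emph{affinely separable} coefficients, the class used in \cite{AKV} for the offline--online decomposition of the error estimators. For generic smooth profiles, time variation costs no additional actuators: the minimal number is determined by frozen eigenvalue problems alone. The reason is that a small spatial oscillation in a time-modulated reaction term lets a static actuator act like one whose shape depends on the modulating signal.

\subsection{Related Works}

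The spectral test for autonomous systems goes back to Fattorini \cite{Fat}. Badra and Takahashi \cite{BT} derive from it the minimal number of actuators. Generic simplicity of eigenvalues is treated in \cite{Uhl}, and a recent result on generic stabilization of the autonomous heat equation by one input is \cite{Bou}. For time-periodic systems, the monodromy operator takes the place of the generator \cite{Lun,BMRR}.

For general time dependence, finite-dimensional stabilizing controls have been obtained from truncated observability inequalities \cite{BRS,BKR}, from oblique projections \cite{KR,Rod}, and by RHC \cite{AK,AKV}; see \cite{KRW,AHR} for recent extensions. These results take sufficiently many actuators, depending on the coefficients. Azmi, Kunisch and Rodrigues \cite{AKR} use a single actuator, but let it move. They also point out that a single static actuator fails in the presence of a multiple unstable eigenvalue. We are not aware of an earlier formula for the minimal number of static actuators under general measurable signals, or of a bound that is independent of the size of the coefficients.

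Several ideas below have precedents. The duality between stabilizability and weak observability inequalities is developed in \cite{TWX}. In finite dimensions, observability for all inputs of suitable classes is generic when there are more outputs than inputs \cite{GK,BJ}, which is the count $Q+1$. Those proofs use transversality in jet spaces over a finite-dimensional state space. We use transversality only for frozen eigenvalue problems, in the manner of \cite{Uhl}. Proposition~\ref{prop:emul} is motivated by the approximation of input--output maps by bilinear systems \cite{Sus}. Finally, irregularity in time is used in \cite{KNS} to prove approximate controllability of linearized equations with few inputs. Theorem~\ref{thm:rect} uses a related mechanism, uniformly in time.

\subsection{Contributions}

Throughout, the control may depend on future values of the coefficients, while the actuators are fixed functions of space. Our results are the following.
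\begin{enumerate}[leftmargin=*]
\item For separable coefficients with $Q$ signals, any bounded family of signals, and any open control region, we identify the minimal number of actuators on an open dense set of smooth profiles (Theorem~\ref{thm:main}). It equals the minimal number in a frozen-time Fattorini test and is at most $Q+1$. The same actuators serve all signals of the family, which may consist of all measurable signals of a given amplitude. The bound $Q+1$ also holds for indicator functions of finite unions of cubes.
\item For generic profiles, one actuator suffices for a periodic or almost periodic signal, and for switching among finitely many values with a dwell time. It also suffices for all signals of a given amplitude if $Q=1$ and there is no convection (Corollary~\ref{cor:one}).
\item For generic profiles and long horizons, the FOM scheme of \cite{AKV} stabilizes with the minimal number of actuators. So does the ROM scheme, under the consistency assumption made there (Corollary~\ref{cor:rhc}).
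\item Without separability, the indicator function of one prescribed interior rectangle suffices for an open dense set of reaction coefficients in $L^\infty$ (Theorem~\ref{thm:rect}).
\item On the unit square, and for the family of all signals of a given amplitude, there are open sets of profiles that need at least $\lfloor Q/2\rfloor+1$ actuators. For $Q\in\{1,3,7\}$ there are open sets that need $Q+1$ (Theorem~\ref{thm:sharp}). Genericity cannot be dropped (Remark~\ref{rem:nongeneric}).
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:fom} introduces the model and reduces stabilizability to the absence of certain adjoint solutions. Section~\ref{sec:emul} contains the construction of the actuators. The main results are proved in Section~\ref{sec:main}, and Section~\ref{sec:ex} gives the lower bounds. The transversality arguments are collected in Appendix~\ref{app}.

\subsection{Notation and preliminaries}

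Let $\Omega\subset\R^n$ be a bounded connected Lipschitz domain, let $\omega\subset\Omega$ be open and nonempty, and let $\nu>0$. We set $H=L^2(\Omega)$, $V=H^1_0(\Omega)$ and $W(0,\tau)=L^2(0,\tau;V)\cap H^1(0,\tau;V')$. Spaces are real, and $V_\C$ is the complexification of $V$. Functions on $\omega$ are extended by zero. We write $\ip vw=\int_\Omega vw\dd x$, without conjugation, and use the same bracket for the pairing of $V'$ and $V$. For $\Phi\in H^m$, $\ip\Phi v$ is the vector with entries $\ip{\Phi_i}v$. Unless indicated otherwise, vectors carry the maximum norm.

We use the following space-like unique continuation theorem \cite{AV,Fer}. Let $p\in W(0,\tau)$ solve
\begin{equation}\label{eq:gen}
\partial_tp-\nu\Delta p+\hat a\,p+\hat b\cdot\nabla p=0
\end{equation}
with bounded measurable $\hat a(t,x)$ and $\hat b(t,x)$. Then, for each $t\in(0,\tau]$,
\begin{equation}\tag{UC}\label{UC}
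p(t)=0\text{ on a nonempty open subset of }\Omega\quad\Longrightarrow\quad p(t)=0\text{ in }\Omega .
\end{equation}
In particular, eigenfunctions of the elliptic operators considered below vanish on no nonempty open set.

\section{The full-order model and its stabilizability}\label{sec:fom}

For actuators $\Phi\in L^2(\omega)^m$ and $(\tin,\yin)\in\R_{\ge0}\times H$, consider
\begin{equation}\tag{FOM}\label{FOM}
\partial_ty-\nu\Delta y+a\,y+b\cdot\nabla y=\sum_{i=1}^m\Phi_i\,\bu_i(t),\qquad y|_{\partial\Omega}=0,\qquad y(\tin)=\yin,
\end{equation}
where $a$, $b$ and $\nabla\cdot b$ are bounded on $(0,\infty)\times\Omega$.

\begin{definition}[Stabilizing actuators]
We call $\Phi$ \emph{stabilizing} for a family of coefficients $(a,b)$ if there is $\gamma>0$ such that, for each member of the family and each $(\tin,\yin)$, some control satisfies
\begin{equation}\label{eq:S}
\int_{\tin}^\infty|y(t)|_H^2+|\bu(t)|^2\dd t\le\gamma|\yin|_H^2 .
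\end{equation}
\end{definition}

Except in Section~\ref{sec:rect}, we consider families of the following form.

\begin{assumption}\label{ass:sep}
Let $Q\ge1$, $R>0$ and $K=[-R,R]^Q$. The coefficients are
\[
(a,b)(t,x)=(a_0,b_0)(x)+\sum_{q=1}^Q\theta_q(t)\,(a_q,b_q)(x).
\]
The \emph{signal} $\theta$ ranges over a fixed nonempty set $\sT\subset L^\infty(0,\infty;K)$. The \emph{profile} $c=(a_q,b_q)_{q=0}^Q$ belongs to the Fr\'echet space $\sP=C^\infty(\overline\Omega;\R^{1+n})^{Q+1}$.
\end{assumption}

Let $m_*(c)\in\N\cup\{\infty\}$ be the least $m\ge1$ for which some $\Phi\in L^2(\omega)^m$ is stabilizing for this family. For $\vartheta\in\R^Q$, with $\vartheta_0=1$, define the frozen operator
\[
A_c(\vartheta)=-\nu\Delta+\sum_{q=0}^Q\vartheta_q\,(a_q+b_q\cdot\nabla)\in\mathcal L(V,V'),
\]
and denote its adjoint by $A_c(\vartheta)'$.

\begin{definition}[Rest values and frozen test]
The \emph{hull} $\sH$ is the weak-$*$ closure of $\{\theta(s+\cdot):\theta\in\sT,\ s\ge0\}$. The set $\Theta\subset K$ of \emph{rest values} consists of the constant elements of $\sH$. A continuous map $G:K\to L^2(\omega)^m$ \emph{passes the frozen test} at $c$ if, for all $\vartheta\in\Theta$, all $\sigma\in\C$ with $\re\sigma\le0$, and all $\varphi\in V_\C$,
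\begin{equation}\label{eq:test}
A_c(\vartheta)'\varphi=\sigma\varphi,\quad\ip{G(\vartheta)}\varphi=0\quad\Longrightarrow\quad\varphi=0 .
\end{equation}
We denote by $\mfr(c)$ the least $m\ge1$ for which such a map exists.
\end{definition}

The hull is compact and metrizable, and $\Theta$ is compact, possibly empty. The number $\mfr(c)$ involves no evolution equation. It even allows the actuators to be \emph{scheduled}, that is, to depend on $\vartheta$.

\begin{lemma}\label{lem:nec}
For every $c\in\sP$ we have $\mfr(c)\le m_*(c)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be stabilizing. We show that the constant map $G=\Phi$ passes the test. Let $\vartheta,\sigma,\varphi$ satisfy the left-hand side of \eqref{eq:test}, and choose $\theta^k\in\sT$ and $t_k\ge0$ with $\theta^k(t_k+\cdot)\to\vartheta$ weakly-$*$. For $\yin\in H$, take pairs $(y_k,\bu_k)$ as in \eqref{eq:S} with $\tin=t_k$, and shift them to start at time $0$. They are bounded in $L^2(0,\infty;H\times\R^m)$, and $y_k$ is bounded in each $W(0,T)$. A subsequence converges weakly, and the states converge strongly in each $L^2(0,T;H)$.

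Writing $b\cdot\nabla y=\nabla\cdot(by)-(\nabla\cdot b)y$, we see that the limit $y\in L^2(0,\infty;H)$ solves the controlled frozen equation. Hence $\ip{y(t)}\varphi=e^{-\sigma t}\ip\yin\varphi$ is square integrable, which forces $\ip\yin\varphi=0$. Since $\yin$ is arbitrary, $\varphi=0$.
\end{proof}

\subsection{Hidden solutions of the adjoint equation}

For $\tau,M>0$, let $\sS_M$ be the set of solutions $p\in W(0,\tau)$ of \eqref{eq:gen} with $|p(0)|_H\le1$, for all coefficients bounded by $M$.

\begin{lemma}\label{lem:comp}
Let $\rho\in(0,\tau)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The set $\sS_M$ is bounded in $W(0,\tau)$, in $L^\infty(\rho,\tau;V)$ and in $H^1(\rho,\tau;H)$. In particular, $|p(t)|_H\le C_0$ with a constant $C_0=C_0(M,\tau)$.
\item Every sequence in $\sS_M$ has a subsequence along which the coefficients converge weakly-$*$ and the solutions converge in $H$, locally uniformly on $(0,\tau]$. The limit lies in $\sS_M$ and solves the limit equation.
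\item The distance in $C([0,\tau];H)$ of two elements of $\sS_M$ with the same initial value is at most a constant times the $L^\infty$ distance of their coefficients.
\item The set $\sK_\rho=\{p(t):p\in\sS_M,\ |p(\tau)|_H\ge\frac12,\ t\in[\rho,\tau]\}$ is compact in $H$. For every nonempty open $D\subset\Omega$ there are $w_1,\dots,w_N\in C_c^\infty(D)$ with
\begin{equation}\label{eq:w}
\sum_{j=1}^N\ip{w_j}v^2\ge2\qquad\text{for all }v\in\sK_\rho .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The bound in $W(0,\tau)$ and (iii) are the usual energy estimates. Consequently $\hat ap+\hat b\cdot\nabla p$ is bounded in $L^2(0,\tau;H)$. The smoothing property of the heat equation gives the rest of (i), as well as a bound for $\Delta p$ in $L^2(\rho,\tau;H)$.

By the Arzel\`a--Ascoli theorem, a subsequence converges weakly in $W(0,\tau)$ and strongly in $C([\rho,\tau];H)$ for every $\rho$. Since $|\nabla v|_H^2\le|v|_H|\Delta v|_H$, it also converges in $L^2(\rho,\tau;V)$. We can therefore pass to the limit in the products with the coefficients, which proves (ii).

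Compactness of $\sK_\rho$ follows from (ii). Its elements are nonzero by forward uniqueness. By \eqref{UC}, none of them vanishes on $D$. The open sets $\{v:\ip wv^2>2\}$ with $w\in C_c^\infty(D)$ thus cover $\sK_\rho$, and a finite subcover gives \eqref{eq:w}.
\end{proof}

A \emph{window} of $(a,b)$ is equation \eqref{eq:gen} on $(0,\tau)$ with $(\hat a,\hat b)(t)=(a-\nabla\cdot b,-b)(\tin+\tau-t)$ for some $\tin\ge0$. This is the adjoint equation in reversed time. The next lemma is a standard duality argument; cf.\ \cite{TWX}.

\begin{lemma}\label{lem:dual}
Consider a family in which $a$, $b$ and $\nabla\cdot b$ are uniformly bounded. Suppose that there are $\tau,\varepsilon>0$ such that
\[
|\ip\Phi p|_{L^2(0,\tau)}\ge\varepsilon
\]
for every solution $p$ of every window with $|p(0)|_H\le1$ and $|p(\tau)|_H\ge\frac12$. Then $\Phi$ is stabilizing.
\end{lemma}

\begin{proof}
By homogeneity, all solutions of all windows satisfy
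\[
|p(\tau)|_H\le\tfrac12|p(0)|_H+C\,|\ip\Phi p|_{L^2(0,\tau)},\qquad C=C_0/\varepsilon .
\]
Fix a window and $\yin\in H$, and apply the Hahn--Banach theorem to the functional $(p(0),\ip\Phi p)\mapsto\ip\yin{p(\tau)}$. We obtain $z\in H$ and $\mathbf v\in L^2(0,\tau;\R^m)$ with $|z|_H\le\frac12|\yin|_H$, $|\mathbf v|_{L^2}\le C'|\yin|_H$ and
\[
\ip z{p(0)}=\ip\yin{p(\tau)}+\int_0^\tau\mathbf v(t)\cdot\ip\Phi{p(t)}\dd t
\]
for all solutions $p$. For the control $\bu(\tin+\tau-t)=\mathbf v(t)$, the right-hand side equals $\ip{y(\tin+\tau)}{p(0)}$. Hence $y(\tin+\tau)=z$. Repeating this on consecutive intervals and summing the energy estimates gives \eqref{eq:S}.
\end{proof}

We return to Assumption~\ref{ass:sep}. Let $\sS(c)$ be the set of pairs $(\theta,p)\in L^\infty(0,\tau;K)\times W(0,\tau)$ with
\begin{equation}\label{eq:adj}
\partial_tp+A_c(\theta(t))'p=0,\qquad|p(0)|_H\le1 .
\end{equation}
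Every window is of this form, with a signal in the weak-$*$ compact set
\[
\sC_\tau=\{\theta(\tau-\cdot)|_{(0,\tau)}:\theta\in\sH\}.
\]
If $c_k\to c$ in $\sP$ and $(\theta^k,p_k)\in\sS(c_k)$, then a subsequence converges in the sense of Lemma~\ref{lem:comp}(ii) to a pair in $\sS(c)$. We call it a \emph{limit pair}.

\begin{definition}
A solution $p$ of \eqref{eq:adj} is \emph{hidden from} $\Phi$ if $\ip\Phi{p(t)}=0$ on $(0,\tau]$ and $|p(\tau)|_H\ge\frac12$. We say that $(c,\Phi)$ \emph{detects} a set $\sC\subset L^\infty(0,\tau;K)$ if there is no $(\theta,p)\in\sS(c)$ with $\theta\in\sC$ and $p$ hidden from $\Phi$.
\end{definition}

\begin{lemma}\label{lem:open}
Suppose that $(c,\Phi)$ detects $\sC_\tau$. If $c_k\to c$ in $\sP$ and $\Phi^k\rightharpoonup\Phi$ in $H^m$, then $(c_k,\Phi^k)$ detects $\sC_\tau$ for large $k$. Moreover, $\Phi$ is stabilizing for all profiles in a neighborhood of $c$.
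\end{lemma}

\begin{proof}
A limit pair of solutions hidden from $\Phi^k$ is hidden from $\Phi$, which gives the first claim. In particular, $(c',\Phi)$ detects $\sC_\tau$ for all $c'$ near $c$. If the hypothesis of Lemma~\ref{lem:dual} failed for such a profile $c'$ and every $\varepsilon>0$, a limit pair would again be hidden from $\Phi$.
\end{proof}

\begin{lemma}\label{lem:frozen}
Let $G$ pass the frozen test at $c$. Then there is $\tau>0$ such that $(c,G(\vartheta))$ detects $\{\vartheta\}$ for every constant signal $\vartheta\in\sC_\tau$.
\end{lemma}

\begin{proof}
Fix $\vartheta\in\Theta$. The semigroup $S(t)$ generated by $-A_c(\vartheta)'$ is analytic and compact. The space
\[
Z=\{v\in H:\ip{G(\vartheta)}{S(t)v}=0\text{ for all }t\ge0\}
\]
is closed and invariant. By \eqref{eq:test}, all eigenvalues of the generator on $Z_\C$ have negative real part. Since the restricted semigroup is compact, it is exponentially stable. Choose $\tau_\vartheta$ with $\|S(\tau_\vartheta)|_Z\|<\frac12$. By analyticity, an output that vanishes on $(0,\tau_\vartheta]$ vanishes for all times. Hence no solution on $[0,\tau_\vartheta]$ is hidden from $G(\vartheta)$.

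Taking limit pairs, we see that the same holds, with the same $\tau_\vartheta$, for all $\vartheta'$ in a relatively open neighborhood $U_\vartheta\subset K$ of $\vartheta$. For $\vartheta'\in U_\vartheta$, a solution with $\ip{G(\vartheta')}p=0$ therefore loses at least half of its norm on every interval of length $\tau_\vartheta$. Cover $\Theta$ by finitely many sets $U_\vartheta$, with union $U$. Then, for all large $\tau$, the conclusion holds for every constant in $U$.

Finally, all constants in $\sC_\tau$ lie in $U$ when $\tau$ is large. Otherwise there would be $\theta^k\in\sH$ that are equal to constants in $K\setminus U$ on intervals $(0,\tau_k)$ with $\tau_k\to\infty$. A weak-$*$ limit would be a rest value outside $U$.
\end{proof}

\section{Emulation of scheduled actuators by static ones}\label{sec:emul}

In this section $\tau>0$ is fixed. We call $c'$ a \emph{modification} of $c$ if it is obtained by adding functions in $C_c^\infty(\omega)$ to $a_1,\dots,a_Q$. For $\xi\ge1$, define the moving average
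\[
(M_\xi\theta_q)(t)=\nu\xi^2\int_0^te^{-\nu\xi^2(t-s)}\theta_q(s)\dd s .
\]
It is continuous and takes values in $[-R,R]$. Since $(M_\xi\theta_q)'=\nu\xi^2(\theta_q-M_\xi\theta_q)$, we have
\begin{equation}\label{eq:avg}
\Big|\int_0^t(M_\xi\theta_q-\theta_q)\dd s\Big|\le\frac R{\nu\xi^2}.
\end{equation}

\subsection{Products with moving averages}

The first lemma shows that an output can be multiplied by a moving average of a signal, at the price of a small modification of the profile.

\begin{lemma}[Demodulation]\label{lem:demod}
Let $c\in\sP$, $q\in\{1,\dots,Q\}$, $\rho\in(0,\tau)$, and let $\ell\ge1$ be an integer. Let $w,\chi\in C_c^\infty(\omega)$ with $\chi=1$ on $\operatorname{supp}w$. Let $c^\xi$ be obtained by adding $\xi^{-\ell}\chi\cos(\xi x_1)$ to $a_q$, and set
\[
w^\xi=-2\nu\,\xi^{\ell+2}\cos(\xi x_1)\,w .
\]
There is a constant $C$ such that, for all $\xi\ge1$, $(\theta,p)\in\sS(c^\xi)$ and $t\in[\rho,\tau]$,
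\[
\big|\ip{w^\xi}{p(t)}-(M_\xi\theta_q)(t)\,\ip w{p(t)}\big|\le C/\xi .
\]
\end{lemma}

\begin{proof}
All these solutions lie in one set $\sS_M$. The constants below do not depend on $(\xi,\theta,p)$. For a smooth complex function $\psi$ with support in $\operatorname{supp}w$, put $F_\psi(t)=\ip{e^{i\xi x_1}\psi}{p(t)}$. Testing \eqref{eq:adj} with $e^{i\xi x_1}\psi$ gives
\begin{equation}\label{eq:F}
F_\psi'+\nu\xi^2F_\psi=-\xi\,\ip{e^{i\xi x_1}L(t)\psi}p-\xi^{-\ell}\theta_q\,\ip{e^{i\xi x_1}\cos(\xi x_1)\psi}p,
\end{equation}
where
\[
L(t)\psi=-2i\nu\,\partial_1\psi+i\,b^{(1)}(t)\psi+\xi^{-1}A_c(\theta(t))\psi
\]
and $b^{(1)}(t)$ is the first component of $b_0+\sum_{j\ge1}\theta_j(t)b_j$. The operator $L(t)$ does not enlarge supports, and $|L(t)\psi|_{C^k}\le C_k|\psi|_{C^{k+2}}$.

Let $s_k=(1-2^{-k})\rho/2$. Let $\mu_k$ be the supremum of $|F_\psi(t)|$ over $t\in[s_k,\tau]$ and all such $\psi$ with $|\psi|_{C^{2k}}\le1$. Then $\mu_0\le C$. Variation of constants in \eqref{eq:F}, starting at $s_k$, yields
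\[
\mu_{k+1}\le e^{-\nu\xi^2(s_{k+1}-s_k)}\mu_0+C_k\big(\xi^{-1}\mu_k+\xi^{-\ell-2}\big).
\]
By induction, $\mu_k\le C_k(\xi^{-k}+\xi^{-\ell-2})$. In particular,
\begin{equation}\label{eq:mu}
\mu_{\ell+2}\le C\xi^{-\ell-2}.
\end{equation}

Now consider $g=\ip{w^\xi}p=-2\nu\xi^{\ell+2}\re F_w$ on $[\rho/2,\tau]$. By \eqref{eq:F} and \eqref{eq:mu}, we have $|g|\le C$ and
\[
g'+\nu\xi^2g=\nu\xi^2\Big(\theta_q\ip wp+\theta_q\ip{\cos(2\xi x_1)w}p+O(\xi^{-1})\Big).
\]
The middle term is $O(\xi^{-1})$ by an integration by parts, since $p$ is bounded in $L^\infty(\rho/2,\tau;V)$. Hence, for $t\ge\rho$,
\[
g(t)=\nu\xi^2\int_{\rho/2}^te^{-\nu\xi^2(t-s)}\theta_q(s)\ip w{p(s)}\dd s+O(\xi^{-1}).
\]
The function $\ip wp$ is uniformly Lipschitz by \eqref{eq:adj}. Replacing $\ip w{p(s)}$ by $\ip w{p(t)}$ and extending the integral to $(0,t)$ therefore changes it by $O(\xi^{-2})$.
\end{proof}

We now apply the lemma repeatedly, with increasing frequencies.

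\begin{proposition}[Emulation]\label{prop:emul}
Let $\sO$ be a neighborhood of $c\in\sP$, let $G:K\to L^2(\omega)^m$ be continuous, and let $\rho\in(0,\tau)$ and $\varepsilon>0$. There are a modification $c'\in\sO$ of $c$ and $\Psi\in C_c^\infty(\omega)^m$ with the following property. For every $(\theta,p)\in\sS(c')$ there is a continuous $f:[0,\tau]\to K$ such that
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $|\ip{\Psi-G(f(t))}{p(t)}|\le\varepsilon$ for $t\in[\rho,\tau]$;
\item $|\int_0^t(f-\theta)\dd s|\le\varepsilon$ for $t\in[0,\tau]$;
\item if $\theta$ is constant, then $|f(t)-\theta|\le\varepsilon$ for $t\in[\rho,\tau]$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\sO$ is open and bounded in $C^1$, so that all solutions considered lie in one set $\sS_M$. Call a polynomial \emph{multi-affine} if it is affine in each variable separately.

\emph{Step 1.} Let $P(z_1,\dots,z_J)$ be multi-affine with coefficients in $C_c^\infty(\omega)^r$, where $r$ is arbitrary. Let $q_1,\dots,q_J\in\{1,\dots,Q\}$ and $\eta,\xi_*>0$. We claim that there are a modification $c'\in\sO$, frequencies $\xi_1,\dots,\xi_J\ge\xi_*$, and $\Psi\in C_c^\infty(\omega)^r$ such that
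\begin{equation}\label{eq:poly}
|\ip{\Psi-P(z(t))}{p(t)}|\le\eta,\qquad z_j=M_{\xi_j}\theta_{q_j},
\end{equation}
for all $(\theta,p)\in\sS(c')$ and $t\in[\rho,\tau]$.

For $J=0$, take $c'=c$ and $\Psi=P$. For $J\ge1$, write $P=P_0+z_JP_1$ with $P_0,P_1$ independent of $z_J$. Apply the induction hypothesis to $(P_0,P_1)$, which has $2r$ components, with tolerance $\eta'=\eta/(2+2R)$. This gives $\tilde c\in\sO$, frequencies $\xi_1,\dots,\xi_{J-1}$, and $(\Psi_0,\Psi_1)$.

Choose $\chi\in C_c^\infty(\omega)$ equal to $1$ on $\operatorname{supp}\Psi_1$. Choose $\ell$ such that $\sO$ contains all profiles that are sufficiently close to $\tilde c$ in $C^{\ell-1}$. Form $\tilde c^{\,\xi}$ as in Lemma~\ref{lem:demod} with $q=q_J$. Then $\tilde c^{\,\xi}\in\sO$ for large $\xi$. By Lemma~\ref{lem:comp}(iii), for $(\theta,p)\in\sS(\tilde c^{\,\xi})$ and $t\in[\rho,\tau]$,
\[
|\ip{\Psi_i-P_i(z(t))}{p(t)}|\le\eta'+C\xi^{-\ell},\qquad i=0,1 .
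\]
Put $\Psi=\Psi_0+\Psi_1^\xi$ and $\xi_J=\xi$. By Lemma~\ref{lem:demod}, applied to each component, the left-hand side of \eqref{eq:poly} is at most $(1+R)\eta'+C/\xi$. Taking $\xi$ large proves the claim.

\emph{Step 2.} For $z=(z_{q,l})\in[-R,R]^{Q\times L}$, let $\bar z\in K$ have the entries $\bar z_q=\frac1L\sum_{l=1}^Lz_{q,l}$. Let $X_{q,l}$ be independent random variables with values $\pm R$ and means $z_{q,l}$. As in Bernstein's proof of the Weierstrass theorem, set
\[
P(z)=\mathbb E\,G(\bar X).
\]
This polynomial is multi-affine. The variance of $\bar X_q$ is at most $R^2/L$ and $G$ is uniformly continuous, so $P(z)-G(\bar z)\to0$ uniformly in $z$ as $L\to\infty$. Fix $L$ large and approximate the finitely many coefficients of $P$ by elements of $C_c^\infty(\omega)^m$. We may then assume that each component of $P(z)-G(\bar z)$ has $H$-norm at most $\varepsilon/(2C_0)$.

Apply Step~1 with $\eta=\varepsilon/2$, assigning the signal $\theta_q$ to the variables $z_{q,l}$, and set $f(t)=\bar z(t)$. Then (a) holds. For large $\xi_*$, property (b) follows from \eqref{eq:avg}. Property (c) follows from $M_\xi\theta_q=(1-e^{-\nu\xi^2t})\theta_q$ for constant $\theta_q$.
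\end{proof}

\subsection{Locking a signal}

Next we emulate an actuator that oscillates rapidly as a function of $\vartheta_q$. A solution can stay hidden from it only if $\theta_q$ is nearly constant in the weak sense.

\begin{proposition}[Locking]\label{prop:lock}
Let $\sO$ be a neighborhood of $c\in\sP$, and let $e\in H$, $q\in\{1,\dots,Q\}$ and $\rho\in(0,\tau)$. There are a modification $c'\in\sO$ of $c$ and $\psi\in C_c^\infty(\omega)$ such that, for every $(\theta,p)\in\sS(c')$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $|\ip\psi{p(t)}|\le\rho$ for $t\in[\rho,\tau]$;
\item if $p$ is hidden from $e+\psi$, then there is $\bar\theta\in[-R,R]$ with $|\int_\rho^t(\theta_q-\bar\theta)\dd s|\le\rho$ for $t\in[\rho,\tau]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Again we may assume that the solutions for all profiles in $\sO$ lie in one set $\sS_M$. Take $w_1,\dots,w_N\in C_c^\infty(\omega)$ as in \eqref{eq:w}, and define
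\[
\Gamma(s)=\sum_{j=1}^N\cos(js)\,w_j,\qquad C_\Gamma=\max_s|\Gamma(s)|_H .
\]
For $v\in\sK_\rho$, the function $s\mapsto\ip{\Gamma(s)}v$ has mean zero and mean square at least $1$. Therefore
\begin{equation}\label{eq:osc}
\operatorname*{osc}_{s\in I}\ip{\Gamma(s)}v\ge1\qquad\text{for every closed interval $I$ of length }2\pi .
\end{equation}

We choose three constants in turn. First, take $\kappa>0$ with $\kappa(C_\Gamma C_0+1)\le\rho$. Second, by Lemma~\ref{lem:comp}(i), take $h>0$ such that
\begin{equation}\label{eq:h}
(|e|_H+\kappa C_\Gamma)\,|p(t)-p(t')|_H\le\kappa/8
\end{equation}
for all $p\in\sS_M$ and $t,t'\in[\rho,\tau]$ with $|t-t'|\le h$. Third, take $\zeta>0$ with $(\tau/h+1)\,2\pi/\zeta\le\rho/(2\tau)$. Now apply Proposition~\ref{prop:emul} with
\[
G(\vartheta)=\kappa\,\Gamma(\zeta\vartheta_q),\qquad\varepsilon=\min\{\kappa/8,\rho/4\},
\]
and let $(c',\psi)$ be the resulting pair. Property (a) follows from the choice of $\kappa$.

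Let $p$ be hidden from $e+\psi$, and let $f$ be as in Proposition~\ref{prop:emul}. Let $J\subset[\rho,\tau]$ be a closed interval of length at most $h$, and put $v=p(t_0)\in\sK_\rho$ for some $t_0\in J$. From $\ip{e+\psi}{p(t)}=0$, Proposition~\ref{prop:emul}(a) and \eqref{eq:h}, we obtain
\[
\big|\ip ev+\kappa\ip{\Gamma(\zeta f_q(t))}v\big|\le\kappa/4\qquad\text{for }t\in J .
\]
Thus $\ip{\Gamma(s)}v$ oscillates by at most $\frac12$ on the set $\zeta f_q(J)$. This set is a closed interval, because $f$ is continuous. By \eqref{eq:osc}, its length is less than $2\pi$.

Covering $[\rho,\tau]$ by at most $\tau/h+1$ such intervals $J$, we find $|f_q(t)-f_q(\rho)|\le\rho/(2\tau)$ on $[\rho,\tau]$. Together with Proposition~\ref{prop:emul}(b), this proves (b) with $\bar\theta=f_q(\rho)$.
\end{proof}

\section{The minimal number of actuators and stability of RHC}\label{sec:main}

We lock the signals one after another. The same actuator is used for all of them, so the number of actuators does not increase.

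\begin{proposition}\label{prop:unfreeze}
Let $\sO\subset\sP$ be open, and let $G:K\to L^2(\omega)^m$ pass the frozen test at $c\in\sO$. Then there are $\tau>0$, a modification $c'\in\sO$ of $c$, and $\Phi\in C_c^\infty(\omega)^m$ such that $(c',\Phi)$ detects $\sC_\tau$. If $G$ is constant, one may instead take $\Phi=G+(\psi,0,\dots,0)$ with $\psi\in C_c^\infty(\omega)$.
\end{proposition}

\begin{proof}
Take $\tau$ from Lemma~\ref{lem:frozen}, and consider the weak-$*$ closed sets
\[
\sC^q=\{\theta\in\sC_\tau:\theta_{q+1},\dots,\theta_Q\text{ are constant}\},\qquad q=0,\dots,Q .
\]
By induction on $q$, we construct a modification in $\sO$ and actuators that detect $\sC^q$. This suffices, since $\sC^Q=\sC_\tau$.

Let $q=0$. If $G$ is constant, then $(c,G)$ detects $\sC^0$ by Lemma~\ref{lem:frozen}, and we start from this pair to obtain the last assertion. In general, apply Proposition~\ref{prop:emul} with $\rho=\varepsilon=1/k$ and neighborhoods shrinking to $c$. We obtain pairs $(c_k,\Psi^k)$ with $c_k\to c$. Suppose that, for infinitely many $k$, there is $(\vartheta^k,p_k)\in\sS(c_k)$ with $\vartheta^k\in\sC^0$ and $p_k$ hidden from $\Psi^k$. By properties (a) and (c) of that proposition, a limit pair $(\vartheta,p)$ is hidden from $G(\vartheta)$. This contradicts Lemma~\ref{lem:frozen}. Hence $(c_k,\Psi^k)$ detects $\sC^0$ for large $k$.

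Now let $(\tilde c,\Phi)$ detect $\sC^{q-1}$, with $\tilde c\in\sO$. Apply Proposition~\ref{prop:lock} with $e=\Phi_1$, $\rho=1/k$ and neighborhoods shrinking to $\tilde c$. We obtain $c_k\to\tilde c$ and functions $\psi_k$. Put $\Phi^k=\Phi+(\psi_k,0,\dots,0)$. Suppose that, for infinitely many $k$, there is $(\theta^k,p_k)\in\sS(c_k)$ with $\theta^k\in\sC^q$ and $p_k$ hidden from $\Phi^k$. Let $(\theta,p)\in\sS(\tilde c)$ be a limit pair. By Proposition~\ref{prop:lock}(a), $p$ is hidden from $\Phi$. By Proposition~\ref{prop:lock}(b), $\theta_q$ is constant, so that $\theta\in\sC^{q-1}$. This is a contradiction. Hence $(c_k,\Phi^k)$ detects $\sC^q$ for large $k$.
\end{proof}

It remains to bound $\mfr$. Let $\sP_0\subset\sP$ be the subspace of profiles with $b_0=\dots=b_Q=0$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:trans}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
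\item Let $\Theta$ be covered by countably many affine subspaces of $\R^Q$ of dimension $d$. For a dense set of $c\in\sP$, the frozen test is passed by a constant map $G\in C(\overline\omega)^{d+1}$ whose components are at least $\frac12$ on $\omega$.
\item If $Q=1$, then $\mfr(c)=1$ for a dense set of $c\in\sP_0$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Minimal number of actuators]\label{thm:main}
Let Assumption~\ref{ass:sep} hold. Let $\Theta$ be covered by countably many affine subspaces of dimension $d\in\{0,\dots,Q\}$, which is always true for $d=Q$. There is an open dense set $\sG\subset\sP$ such that
\[
m_*(c)=\mfr(c)\le d+1\qquad\text{for all }c\in\sG,
\]
and the minimum $m_*(c)$ is attained by actuators in $C_c^\infty(\omega)$. Moreover, each $c\in\sG$ admits $\max\{d,1\}+1$ stabilizing actuators that are indicator functions of finite unions of cubes in $\omega$.
\end{theorem}

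\begin{proof}
Let $\sO\subset\sP$ be open and nonempty, and let $m$ be the minimum of $\mfr$ on $\sO$. By Lemma~\ref{lem:trans}(i), $m\le d+1$. Apply Proposition~\ref{prop:unfreeze} at a profile where the minimum is attained. By Lemma~\ref{lem:open}, the resulting $\Phi\in C_c^\infty(\omega)^m$ is stabilizing for all profiles in a nonempty open set $\sO'\subset\sO$. On $\sO'$, Lemma~\ref{lem:nec} gives
\[
m_*\le m\le\mfr\le m_* .
\]
The union $\sG_1$ of all sets $\sO'$ obtained in this way is open and dense, and the first assertion holds on it.

For the second assertion, put $m=\max\{d,1\}+1\ge2$, and use Lemma~\ref{lem:trans}(i) with $m-1$ in place of $d$. The last assertion of Proposition~\ref{prop:unfreeze} gives $c'\in\sO$ and bounded actuators $\Phi$ that detect $\sC_\tau$ and satisfy $\Phi_m\ge\frac12$ on $\omega$. Detection depends only on the span of the actuators. We replace $\Phi_i$ by $\Phi_m+s\Phi_i$ for $i<m$, with small $s>0$, and rescale. We may thus assume $0\le\Phi_i\le1$ for all $i$.

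In each cube of a fine grid that is contained in $\omega$, choose the concentric cube whose volume is the integral of $\Phi_i$ over the grid cube. As the grid is refined, the indicator functions of the unions of these cubes converge weakly to $\Phi_i$. By Lemma~\ref{lem:open}, for a sufficiently fine grid they are stabilizing on a neighborhood of $c'$. This gives a second open dense set $\sG_2$, and we set $\sG=\sG_1\cap\sG_2$.
\end{proof}

For $\sT=L^\infty(0,\infty;K)$ we have $\Theta=K$, just as for the family of constant signals. On $\sG$, stabilizing all measurable signals therefore takes no more actuators than stabilizing the constant ones.

\begin{corollary}[One actuator]\label{cor:one}
Let Assumption~\ref{ass:sep} hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\Theta$ is at most countable, then $m_*=1$ on an open dense subset of $\sP$. This applies if $\sT$ consists of one periodic or Bohr almost periodic signal. It also applies if $\sT$ consists of all signals that switch among finitely many given values with a given positive minimal dwell time.
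\item If $Q=1$, then for every $\sT$ we have $m_*=1$ on an open dense subset of $\sP_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $d=0$ in Theorem~\ref{thm:main}. The hull of a periodic signal consists of its translates. The hull of an almost periodic signal consists of uniform limits of translates, all with the same oscillation. In both cases, $\Theta$ is empty unless the signal is constant. Signals with a minimal dwell time form a relatively compact set in $L^1_{\mathrm{loc}}$, so their rest values are among the switching values.

For (ii), note that modifications preserve $\sP_0$. The claim follows from Lemma~\ref{lem:trans}(ii), Proposition~\ref{prop:unfreeze} and Lemma~\ref{lem:open}.
\end{proof}

We now turn to RHC. For $\lambda>0$ and $\beta\ge0$, consider the cost
\[
J_T(\bu;\tin,\yin)=\frac12\int_{\tin}^{\tin+T}|y(t)|_H^2+\lambda|\bu(t)|_2^2+\beta|\bu(t)|_1^2\dd t
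\]
and its infimum $V_T(\tin,\yin)$. Given a sampling time $\delta$, RHC minimizes $J_T$ at each time $k\delta$, starting from the current state, and applies the minimizer on $[k\delta,(k+1)\delta)$.

\begin{corollary}[RHC with the minimal number of actuators]\label{cor:rhc}
Let $c\in\sG$, and let $\Phi$ be either choice of actuators from Theorem~\ref{thm:main}. For every $\delta>0$ there are $\bar T>\delta$ and $\alpha\in(0,1)$ such that, for all $T\ge\bar T$, $\theta\in\sT$ and $y_0\in H$,
\[
J_\infty(\bu_{rh};0,y_0)\le\tfrac1\alpha V_\infty(0,y_0),\qquad|y_{rh}(t)|_H^2\le Ce^{-\zeta t}|y_0|_H^2\quad\text{for }t\ge0 .
\]
The constants $C,\zeta>0$ do not depend on $\theta$ or $y_0$. If the reduced spaces satisfy the consistency condition \cite[Assumption~4.3]{AKV}, the same holds for the certified ROM scheme \cite[Algorithm~2]{AKV}, with any prescribed $\tilde\alpha\in(0,\alpha)$ in place of $\alpha$.
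\end{corollary}

\begin{proof}
Theorems~2.9 and~4.4 of \cite{AKV} give these estimates for bounded, weakly coercive operators and the above cost, provided that $V_T(\tin,\yin)\le\gamma'|\yin|_H^2$ for all $(T,\tin,\yin)$. Their constants depend on the system only through $\gamma'$, the norm of the control operator, and the coercivity constants. By \eqref{eq:S} and the boundedness of $\sT$, all of these can be chosen independently of $\theta$.
\end{proof}

\begin{remark}
The set $\sG$ and the actuators depend on $\Omega$, $\omega$, $\nu$ and $\sT$. The bound $Q+1$ does not. Replacing $a_0$ by $a_0-\mu$ shows that it is also independent of a prescribed open-loop decay rate $\mu$. On the other hand, the actuators are specially constructed and oscillate on many scales. The proof gives no useful bound on $\gamma$ or $\bar T$. It also makes no claim about feedbacks that do not know the signal over the prediction horizon.
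\end{remark}

\subsection{Coefficients without separability}\label{sec:rect}

In Theorem~\ref{thm:main} the signals are arbitrary, and only the spatial profiles are generic. If the time dependence may be generic as well, the actuator can be prescribed. The next result concerns the full class of coefficients in \cite[Section~5]{AKV}.

\begin{theorem}[One prescribed rectangle]\label{thm:rect}
Let $D$ be an open rectangle with $\overline D\subset\Omega$, and let $b$ and $\nabla\cdot b$ be bounded on $(0,\infty)\times\Omega$. For all $a$ in an open dense subset of $L^\infty((0,\infty)\times\Omega)$, the single actuator $\mathbf 1_D$ is stabilizing for $(a,b)$. Hence the conclusions of Corollary~\ref{cor:rhc} hold for this system with $m=1$.
\end{theorem}

\begin{proof}
Given $a$ and $\varepsilon\in(0,1)$, we construct $\tilde a$ with $|\tilde a-a|_{L^\infty}\le\varepsilon$ such that $\mathbf 1_D$ is stabilizing on a ball around $\tilde a$. Let $\tau=1$, and choose $M$ such that $M-2$ bounds $a-\nabla\cdot b$ and $b$. Put $X=C^1(\overline D)$.

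By interior parabolic regularity \cite[Chapter~III]{LSU}, $p$ and $\nabla p$ are bounded in a H\"older norm on $[\frac12,1]\times\overline D$, uniformly for $p\in\sS_M$. Thus $\sS_M$ is equicontinuous from $[\frac12,1]$ to $X$, and the restrictions of the elements of $\sK_{1/2}$ form a relatively compact subset of $X$. Rescaling the functions in \eqref{eq:w}, we obtain $w_1,\dots,w_N\in C_c^\infty(D)$ and $\kappa>0$ with
\[
|w_j|_{L^\infty}\le\varepsilon,\qquad\max_j|\ip{w_j}v|\ge5\kappa\quad\text{for }v\in\sK_{1/2}.
\]
Set $w_0=0$. The functionals
\[
\Lambda(t)v=\int_D\big(a(t)v-\nabla\cdot(b(t)v)\big)\dd x-\nu\int_{\partial D}\partial_nv\dd S
\]
lie in a closed ball of $X'$, of radius $C_\Lambda$, say. By the Arzel\`a--Ascoli theorem, this ball splits into a finite number $J$ of classes such that two functionals in one class differ by at most $\kappa$ on $\sK_{1/2}$. Put $L=JN+1$, and choose $h>0$ with $Lh\le\frac14$ and
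\[
(C_\Lambda+|D|)\,|p(t)-p(t')|_X\le\kappa\qquad\text{for }p\in\sS_M,\quad t,t'\in[\tfrac12,1],\quad|t-t'|\le Lh .
\]
Divide $(0,\infty)$ into consecutive blocks, each made of $L$ cells of length $h$. Every block contains $N+1$ cells $I_0,\dots,I_N$ whose time averages $\bar\Lambda_0,\dots,\bar\Lambda_N$ of $\Lambda$ lie in one class. Define $\tilde a=a+w_j$ on $I_j$, and $\tilde a=a$ on the remaining cells.

Now let $|a'-\tilde a|_{L^\infty}\le\min\{1,\kappa/(2C_0|D|^{1/2})\}$. Let $p$ solve a window of $(a',b)$ with $|p(0)|_H\le1$ and $|p(1)|_H\ge\frac12$, and put $o(t)=\int_Dp(t)\dd x$. After time reversal, $[\frac12,1]$ contains a full block. Let $v\in\sK_{1/2}$ be the value of $p$ at some time in this block. Integrating the equation over $D$ and over the reversed cell $I_j$, we see that the difference quotient $d_j$ of $o$ over that cell satisfies
\[
\big|d_j+\bar\Lambda_jv+\ip{w_j}v\big|\le\tfrac32\kappa .
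\]
Hence $|d_j-d_0|\ge5\kappa-\kappa-3\kappa=\kappa$ for some $j$, so $\max_{[1/2,1]}|o|\ge\kappa h/4$. By equicontinuity, $|o|_{L^2(0,1)}$ is bounded below by a positive constant that is independent of the window and of $p$. Lemma~\ref{lem:dual} concludes the proof.
\end{proof}

\section{Concrete examples}\label{sec:ex}

We show that the bound $Q+1$ has the right order, and that it cannot be improved for $Q=1,3,7$. Let $\Omega=(0,1)^2$, as in the numerical experiments of \cite{AKV}. The control region $\omega$ is arbitrary and may be all of $\Omega$.

Let $k\ge1$. By Jacobi's two-square theorem, there are exactly $k$ points $\kappa_1,\dots,\kappa_k$ with positive integer coordinates on the circle $|\kappa|_2^2=2\cdot5^{k-1}$. Put
\[
\varphi_j=2\sin(\pi\kappa_{j,1}x_1)\sin(\pi\kappa_{j,2}x_2),\qquad a_0=-2\cdot5^{k-1}\nu\pi^2-1 .
\]
Then $E=\operatorname{span}\{\varphi_1,\dots,\varphi_k\}\cong\R^k$ is the eigenspace of $-\nu\Delta+a_0$ for the eigenvalue $-1$. Let $\Pi$ be the orthogonal projection onto $E$, extended to $V'$.

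\begin{lemma}\label{lem:real}
Every real $k\times k$ matrix equals $\Pi(b\cdot\nabla)'|_E$ for some $b\in C^\infty(\overline\Omega;\R^2)$.
\end{lemma}

\begin{proof}
The entries of this matrix are $\int_\Omega\varphi_l\,b\cdot\nabla\varphi_j\dd x$. It suffices to show that $\sum_{j,l}\mu_{jl}\varphi_l\nabla\varphi_j=0$ implies $\mu=0$. A nonzero vector is the sum of at most one unordered pair of points on a circle centered at the origin. The coefficient of $e^{i\pi(\kappa_j+\kappa_l)\cdot x}$ in this trigonometric polynomial is therefore a nonzero multiple of $\mu_{jl}\kappa_j+\mu_{lj}\kappa_l$. Since $\kappa_j$ and $\kappa_l$ are not parallel for $j\ne l$, all $\mu_{jl}$ vanish.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:sharp}
Let Assumption~\ref{ass:sep} hold with $\Omega=(0,1)^2$, and let $\Theta$ contain a neighborhood of $0$. Let $k=Q+1$ if $Q\in\{1,3,7\}$, and $k=\lfloor Q/2\rfloor+1$ otherwise. Then $m_*\ge\mfr\ge k$ on a nonempty open subset of $\sP$.
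\end{theorem}

\begin{proof}
There are matrices $N_1,\dots,N_Q\in\R^{k\times k}$ such that
\begin{equation}\label{eq:span}
\operatorname{span}\{z,N_1z,\dots,N_Qz\}=\R^k\qquad\text{for all }z\ne0 .
\end{equation}
For $Q=1,3,7$, take left multiplication by the imaginary units of the complex numbers, quaternions or octonions. Otherwise, take the powers $1,\dots,k-1$ of the nilpotent shift and their transposes, and fill up with a zero matrix if necessary. In that case, a vector $w$ orthogonal to the span satisfies $(\sum_jw_jX^j)(\sum_jz_jX^{-j})=0$ as a Laurent polynomial, so $w=0$.

Let $c$ be the profile with the above $a_0$, with $b_0=0$ and $a_1=\dots=a_Q=0$, and with $\Pi(b_q\cdot\nabla)'|_E=N_q$. For $s=(s_0,\vartheta)\in\R\times\R^Q$, put
\[
\mathcal A(c',s)=A_{c'}(\vartheta)'+1-s_0 .
\]
For $(c',s)$ near $(c,0)$ and $z\in E$, the equation $(I-\Pi)\mathcal A(c',s)(z+w)=0$ has a unique solution $w=W(c',s)z\in V\cap E^\perp$. Define
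\[
\mathcal M(c',s)=\Pi\mathcal A(c',s)\big(I+W(c',s)\big)\in\mathcal L(E).
\]
The maps $W$ and $\mathcal M$ depend smoothly on $(c',s)$, with $c'$ measured in $C^1$. We have $\mathcal M(c,0)=0$, and the derivative of $s\mapsto\mathcal M(c,s)z$ at $0$ is
\[
T_zs=\sum_{q=1}^Q\vartheta_qN_qz-s_0z .
\]

By \eqref{eq:span}, $T_z$ is onto for every $z$ in the unit sphere $\mathbb S$ of $E$. Its right inverse $T_z^+=T_z^\top(T_zT_z^\top)^{-1}$ is continuous and odd in $z$. The map
\[
v\mapsto v-\mathcal M(c',T_z^+v)z
\]
and its derivative vanish at $v=0$ when $c'=c$. For $c'$ near $c$, it is therefore a contraction of a small closed ball around $0$ in $E$, uniformly in $z\in\mathbb S$. Its fixed point $v(z)$ is continuous in $z$, and odd by uniqueness.

Consequently $s(z)=(s_0(z),\vartheta(z))=T_z^+v(z)$ is even, and $\varphi(z)=z+W(c',s(z))z$ is continuous, odd and nonzero. By construction,
\[
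A_{c'}(\vartheta(z))'\varphi(z)=(s_0(z)-1)\varphi(z).
\]
If the ball is small enough, then $s_0(z)<1$ and $\vartheta(z)\in\Theta$.

Let $G:K\to L^2(\omega)^m$ be continuous with $m<k$. The map $z\mapsto\ip{G(\vartheta(z))}{\varphi(z)}$ from $\mathbb S$ to $\R^m$ is continuous and odd. By the Borsuk--Ulam theorem it has a zero, so $G$ fails the frozen test. Hence $\mfr(c')\ge k$, and Lemma~\ref{lem:nec} gives the claim.
\end{proof}

In particular, the absence of convection in Corollary~\ref{cor:one}(ii) is essential.

\begin{remark}\label{rem:nongeneric}
Theorem~\ref{thm:main} does not hold for all profiles. For any $k$, take the above $a_0$ together with $Q=1$, $a_1=1$, $b_0=b_1=0$ and $\sT=\{\sin t\}$. Then $\Theta$ is empty and $\mfr=1$. However, any $m<k$ actuators are orthogonal to some nonzero $\varphi\in E$, and $\ip{y(t)}\varphi=e^{t+\cos t-1}\ip{y(0)}\varphi$ for every control. Hence $m_*\ge k$.
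\end{remark}

\section{Conclusion}

For parabolic equations with $Q$ bounded signals and generic smooth profiles, the number of static actuators needed for stabilization is given by a frozen-time test and never exceeds $Q+1$. RHC with a long horizon attains this number. Three questions remain open: how the control cost depends on the number of actuators, whether generic rather than specially constructed actuators suffice in Theorem~\ref{thm:main}, and what the largest generic value of $m_*$ is for other $Q$.

\appendix

\section{Transversality for the frozen eigenvalue problems}\label{app}

We use the parametric form of the Sard--Smale theorem \cite[Chapter~5]{Hen}. Let $X$ be an open subset of a separable Banach space, let $Y,Z$ be separable Banach spaces, and let $F:X\times Y\to Z$ be of class $C^\infty$. Suppose that, at every zero of $F$, the derivative $DF$ is onto and $D_xF$ is Fredholm. Then, for a residual set of $y\in Y$, the derivative $D_xF$ is onto at every zero of $F(\cdot,y)$.

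\begin{proof}[Proof of Lemma~\ref{lem:trans}]
(i) Choose $(h_j,g_j)\in C_c^\infty(\omega;\R^{1+n})$, $j\in\N$, whose span is dense in $C_0(\omega;\R^{1+n})$ and whose $C^j$ norms are at most $2^{-j}$. For $\eta\in\ell^2$, let $c(\eta)$ be obtained from a given profile $c$ by adding $\sum_j\eta_j(h_j,g_j)$ to $(a_0,b_0)$. The map $\eta\mapsto c(\eta)$ is continuous from $\ell^2$ to $\sP$.

Fix one of the affine subspaces $\Sigma$ that cover $\Theta$. With the parameter $(\eta,e)\in Y=\ell^2\times C(\overline\omega)^{d+1}$, define
\[
F(\vartheta,\sigma,\varphi;\eta,e)=\big((A_{c(\eta)}(\vartheta)'-\sigma)\varphi,\ \ip e\varphi\big).
\]
We consider two cases, and regard all spaces as real.
\begin{itemize}[leftmargin=*]
\item In the real case, $X=\Sigma\times\R\times(V\setminus\{0\})$ and $Z=V'\times\R^{d+1}$. Here $D_xF$ is Fredholm of index $0$.
\item In the nonreal case, $X=\Sigma\times(\C\setminus\R)\times(V_\C\setminus\{0\})$ and $Z=V_\C'\times\C^{d+1}$. Here the index is $d+2-2(d+1)=-d$.
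\end{itemize}

We show that $DF$ is onto at every zero. Eigenfunctions are smooth in $\Omega$ and vanish on no open set. Moreover, an eigenfunction for a nonreal eigenvalue is on no open set a constant multiple of a real function, as one sees by taking the imaginary part of its equation. Thus $\varphi|_\omega\ne0$, and in the nonreal case $\re\varphi$ and $\im\varphi$ are linearly independent on $\omega$. Variations of $e$ therefore cover the second factor of $Z$, and they do not affect the first.

The range of the derivative of the first component of $F$ is closed, since it contains the range of a Fredholm operator. Suppose that it is annihilated by $\re\ip\cdot\psi$ with $\psi\ne0$. Varying $\varphi$ gives $A_{c(\eta)}(\vartheta)\psi=\sigma\psi$. Varying $\eta$ gives
\[
\re(\varphi\psi)=0\quad\text{and}\quad\re(\varphi\nabla\psi)=0\qquad\text{in }\omega .
\]
There is a ball in $\omega$ on which neither $\varphi$ nor $\psi$ has a zero. In the real case, this contradicts the first identity. In the nonreal case, $\nabla\psi/\psi$ is real on the ball. Then $\psi$ has constant phase there, which we have excluded. Hence $DF$ is onto.

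For a residual set of $(\eta,e)$, the derivative $D_xF$ is thus onto at every zero. Since its index is at most $0$, it is then injective. But $(0,0,\varphi)$ lies in its kernel, so there are no zeros. For real $\sigma$, a complex $\varphi$ in \eqref{eq:test} can be split into its real and imaginary parts, so the two cases are exhaustive. We intersect the residual sets over both cases and over the countably many $\Sigma$. Choosing $(\eta,e)$ in the intersection close to $(0,(1,\dots,1))$ and setting $G=e$ proves (i).

(ii) Let $c\in\sP_0$. We perturb $a_0$ only, and keep only the first component of $F$, in the real case and with $\Sigma=\R$. The proof of surjectivity remains valid, because in the real case it used only the variations of $a_0$. For a dense set of profiles in $\sP_0$, the derivative with respect to $(\vartheta,\sigma,\varphi)$ is therefore onto at every eigenpair.

Let $E$ be an eigenspace of the self-adjoint operator $A_c(\vartheta)$, with orthogonal projection $\Pi$. Surjectivity means that $\varphi$ and $\Pi(a_1\varphi)$ span $E$ for every $\varphi\in E\setminus\{0\}$. Choosing $\varphi$ as an eigenvector of the symmetric map $\Pi a_1|_E$ shows that $\dim E=1$. Thus all eigenvalues are simple for all $\vartheta$, and normalized eigenfunctions $\varphi_j(\vartheta)$ can be chosen continuously on $K=[-R,R]$.

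There is $N$ such that only the first $N$ eigenvalues can be nonpositive on $K$. The functions $\mathbf 1_\omega\varphi_j(\vartheta)$, $j\le N$, are linearly independent. Indeed, they are nonzero eigenfunctions of one differential operator on $\omega$, with distinct eigenvalues. Let $G(\vartheta)$ be the unique element of their span with $\ip{G(\vartheta)}{\varphi_j(\vartheta)}=1$ for $j\le N$. Then $G$ is continuous and passes the frozen test.
\end{proof}

\end{document}
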